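\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\def\R{\mathbb R}
\def\D{\mathcal D}
\def\G{\mathcal G}

\title{Negative Imaginary Neural ODEs under Force Disturbances:\\ The Cubic Spring Is Critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a negative imaginary neural ordinary differential equation (NINODE) controller can make a mechanical system input-to-state stable (ISS) with respect to force disturbances. For an undamped plant with constant mass matrix and an even, strongly convex potential $V$, the answer depends only on the growth of $V$. A linear controller of this class achieves ISS if and only if $V(q)=o(|q|^4)$. A nonlinear one without a side signal can achieve it if and only if $V(q)=O(|q|^4)$. Under faster growth, arbitrarily small forces sustain arbitrarily large oscillations, however the networks are trained. If the measured position is also supplied as a side signal, one explicit controller achieves ISS for all mass matrices and all potentials with a given convexity constant. The standard mass-spring example with cubic springs lies exactly in the gap between linear and nonlinear control.
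\end{abstract}

\noindent\emph{Keywords:} negative imaginary systems, neural ODEs, input-to-state stability, hardening springs, fundamental limitations.

\section{Introduction}
Flexible structures are usually controlled because external forces keep exciting them. A stability certificate for such a loop should therefore say something about bounded disturbances. For linear finite-dimensional systems this comes free with asymptotic stability. For nonlinear systems it is a separate property, formalized as input-to-state stability (ISS) \cite{sontag89,sw96}.

Negative imaginary (NI) systems theory treats structures with colocated force inputs and position outputs \cite{lp08,pl10}. Building on the Hamiltonian description of NI systems in \cite{vds16} and the bi-Lipschitz networks of \cite{wdm24}, Shi, Wang and Manchester \cite{swm25} introduced NI neural ordinary differential equation (NINODE) controllers. One inequality between Lipschitz constants and a lower bound on the plant stiffness guarantees asymptotic stability, whatever the masses are and however strongly the springs harden. Their model also admits an optional side signal in its interconnection and damping matrices. On a chain with cubic springs, they report lower costs than with a linear NI controller. Their theorem, like the later absolute stability results in \cite{sm26}, concerns the unforced loop.

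We ask for which plants a NINODE can also be made ISS. The question matters for the architecture itself. A linear controller without a side signal already gives asymptotic stability, so it is not evident that the nonlinearity or the side signal can add any guarantee.

Much of the ISS literature on mechanical systems relies on damping that acts on the velocity; see e.g., \cite{angeli99,guiver25,sds24}, and \cite{asw00} for a manipulator in which ISS fails even then. A NINODE is a strictly proper filter of the position, and its damping fades at high frequencies. Two earlier works are closest to ours. Opmeer \cite{opmeer11} showed that a linear NI loop with infinitely many modes can be asymptotically stable without being input-output stable. Rey-Bellet and Thomas \cite[Theorem 3.3]{rt02} studied oscillator chains coupled to heat baths that act as first-order linear NI controllers. For asymptotically homogeneous potentials of degree $p$, they proved that an energy $E$ is dissipated at a mean rate of at least $cE^{2/p}$. A bounded force supplies power of order $E^{1/2}$, so their estimate indicates that such filters suffice for $p<4$. It does not address nonlinear controllers. Nonlinear position feedback has been designed to mitigate nonlinear vibrations \cite{zhao19}, and reset control is known to overcome some limitations of linear feedback \cite{bhc01}. However, we know of no characterization of ISS for these loops.

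In this paper, we give one for undamped plants with constant mass matrix and strongly convex potential $V$. For even $V$, it reads as follows.
\begin{itemize}
\item[(a)] A linear NINODE achieves ISS if and only if $V(q)=o(|q|^4)$.
\item[(b)] Some NINODE without a side signal achieves ISS if and only if $V(q)=O(|q|^4)$.
\item[(c)] With the position as side signal, a single NINODE achieves ISS for every mass matrix and every growth rate. It depends only on the dimension and the lower stiffness bound.
\end{itemize}
No homogeneity is assumed, and the plant and controller dimensions are arbitrary. Among spring laws with power growth, the cubic law is thus the only one for which, without a side signal, a nonlinear controller succeeds and all linear ones fail. The controllers in (b) and (c) also work with an arbitrarily small output gain, in parallel with a trained NINODE whose damping matrix is uniformly positive definite.

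Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:neg} constructs disturbances that cannot be rejected. Section~\ref{sec:diss} develops an estimate for motions of high energy, which Section~\ref{sec:pos} uses to construct ISS controllers and complete the characterization. Section~\ref{sec:ex} applies the results to the example of \cite{swm25}.

Notation: $|\cdot|$ stands for the Euclidean norm, the induced matrix norm, or the Lebesgue measure of a set of times. The indicator of a set $S$ is $1_S$, and $\|\cdot\|_\infty$ is the essential supremum. For a vector function $C$, we write $\nabla C$ for its Jacobian and $\nabla^TC$ for the transpose. The letter $c$ denotes positive constants that may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{Plants and NINODE controllers}
Consider the plant
\begin{equation}\label{plant}
M\ddot q+\nabla V(q)=u+d,\qquad v:=\dot q,
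\end{equation}
with position $q\in\R^n$, control force $u$, and a measurable, essentially bounded disturbance $d$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$M=M^T>0$ is constant. The potential $V$ is of class $C^2$, with $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V\ge\eta I$ for some $\eta>0$.
\end{assumption}

It gives $V\ge\frac\eta2|q|^2$, $q^T\nabla V\ge V$ and $|\nabla V|^2\ge2\eta V$, so the plant belongs to the class treated in \cite{swm25}. We measure the growth of $V$ by
\begin{equation}\label{Phi}
\Phi(r)=\min_{q\in\R^n}\ \max_{|h|\le r}V(q+h),
\end{equation}
the lowest level at which a sublevel set of $V$ contains a ball of radius $r$. This function is convex, continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(r)\ge\frac\eta2r^2$. If $V$ is even, then $2V(h)\le V(q+h)+V(q-h)$, and hence $\Phi(r)=\max_{|q|\le r}V(q)$.

\begin{definition}[\cite{swm25}]\label{def}
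A NINODE is a system with state $x\in\R^m$, $m\ge n$, of the form
\begin{equation}\label{ctrl}
\dot x=[J(x,z)-R(x,z)]\,g,\qquad g=\nabla H(x)-\nabla^TC(x)q,\qquad u=C(x).
\end{equation}
Here $J=-J^T$, $R=R^T>0$, $H=\frac12|\G|^2$ and $C=[\,I_n\ \ 0\,]\,\overline C$. The maps $\G,\overline C:\R^m\to\R^m$ vanish at the origin and satisfy
\[
|\G(x)-\G(x')|\ge\gamma|x-x'|,\qquad
\underline\mu|x-x'|\le|\overline C(x)-\overline C(x')|\le\overline\mu|x-x'|,
\]
where $\gamma,\underline\mu>0$ and $\kappa:=\overline\mu^2/\gamma^2<\eta$.
\end{definition}

We take $\G,\overline C$ of class $C^2$, $J,R$ locally Lipschitz, and the side signal $z$ a locally Lipschitz function of $(q,v)$. No particular network parameterization is imposed. A NINODE has \emph{no side signal} if $J,R$ depend on $x$ only. It is \emph{linear} if $\G,\overline C$ are linear and $J,R$ are constant. It is \emph{uniform} if $R\ge\varrho I$ for a constant $\varrho>0$.

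Definition~\ref{def} gives $H\ge\frac{\gamma^2}2|x|^2$, $|\nabla H|^2\ge2\gamma^2H$, $|u|\le\overline\mu|x|$ and $|\nabla H|\le\overline\mu|q|+|g|$. Therefore,
\begin{equation}\label{basic}
|u|^2\le2\kappa H,\qquad |u|\le\kappa|q|+\overline\mu\gamma^{-2}|g|,\qquad H\le2V+\gamma^{-2}|g|^2.
\end{equation}
Let $\mathcal E=\frac12v^TMv+V+H$ and $\theta=\sqrt{\kappa/\eta}$, so that $|q^Tu|\le\theta(V+H)$. The Lyapunov function $W=\mathcal E-q^Tu$ of \cite{swm25} then satisfies
\begin{equation}\label{W}
(1-\theta)\mathcal E\le W\le2\mathcal E,\qquad \dot W=-\D+v^Td,\qquad \D:=g^TRg.
\end{equation}
With $\nu^2=4|M^{-1}|/(1-\theta)$, it follows that
\begin{equation}\label{growth}
|v|\le\nu\sqrt{W/2},\qquad \sqrt{W(t)}\le\sqrt{W(0)}+\nu\|d\|_\infty t.
\end{equation}
In particular, solutions exist for all $t\ge0$.

For $d=0$, the origin is globally asymptotically stable by the LaSalle argument of \cite{swm25}. Indeed, if $g\equiv0$, then $x$ is constant, and so is $q$ because $\nabla^TC$ has full column rank. Then $\eta|q|\le|\nabla V(q)|=|u|\le\kappa|q|$, which forces $q=0$ and $x=0$.

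\subsection{Input-to-state stability}
Let $\zeta=(q,v,x)$. The closed loop is ISS if $|\zeta(t)|\le\chi_1(|\zeta(0)|,t)+\chi_2(\|d\|_\infty)$ for all solutions, where $\chi_1$ is of class $\mathcal{KL}$ and $\chi_2$ is of class $\mathcal K$. We use two published results.

\begin{proposition}\label{known}
Let $\dot\zeta=f(\zeta,d)$ be locally Lipschitz and forward complete, with a globally asymptotically stable origin for $d=0$.
\begin{itemize}
\item[(i)] \cite{sw96} The system is ISS if and only if there is $\chi\in\mathcal K$ such that $\limsup_{t\to\infty}|\zeta(t)|\le\chi(\|d\|_\infty)$ for all solutions.
\item[(ii)] \cite{tp00} There is a smooth, positive definite, radially unbounded $U$ with $\nabla U^Tf(\zeta,0)\le-U$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{ult}
The loop (\ref{plant}), (\ref{ctrl}) is ISS if and only if, for each $D\ge1$, the quantity $\limsup_{t\to\infty}W(t)$ is bounded uniformly over all solutions with $\|d\|_\infty\le D$.
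\end{lemma}
\begin{pf}
Necessity is immediate. Conversely, all solutions with $\|d\|_\infty\le D$ eventually stay in one compact set. On that set $\dot U\le-U+c_D|d|$, so $\limsup U\le c_D\|d\|_\infty$. Taking $D=1,2,\dots$ gives the bound required in Proposition~\ref{known}(i).
\end{pf}

\section{Disturbances That Cannot Be Rejected}\label{sec:neg}
Without a side signal, (\ref{ctrl}) is affine in $q$. It therefore responds to a fast oscillation through the time integral of $q$, whose size is the amplitude times the period. We construct motions of high energy for which this product is at most of order $r^2/\sqrt{\Phi(r)}$. Variational constructions of periodic solutions are classical \cite{mw89}. The role of the inscribed ball has an analogue for billiards \cite{irie12}.

\begin{lemma}\label{orbit}
Let $K=K^T$ satisfy $0\le K\le\kappa I$, with $\kappa<\eta$. For each $r>0$ there is a periodic solution of $M\ddot q+\nabla V(q)=K\bar q$, where $\bar q$ is its mean, with a period $\tau$ such that
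\begin{equation}\label{orb}
\|q-\bar q\|_\infty\le cr,\qquad \tau\le\frac{cr}{\sqrt{\Phi(r)}},\qquad \max_t\ \dot q^TM\dot q\ge\frac{\Phi(r)}c.
\end{equation}
The constant $c$ is independent of $r$. If $V$ is even, $q$ can be chosen odd in $t$.
\end{lemma}
\begin{pf}
For $p\in\R^n$ and a continuous $1$-periodic function $y$ of mean zero, let
\[
\mathcal I(p,y)=\int_0^1V(p+y)\,ds-\tfrac12p^TKp,\qquad \Psi(y)=\min_p\mathcal I(p,y).
\]
Since $\int|p+y|^2=|p|^2+\int|y|^2$, the functional $\mathcal I$ is jointly convex, and
\begin{equation}\label{Ilow}
\mathcal I(p,y)\ge(1-\kappa/\eta)\int_0^1V(p+y)\,ds.
\end{equation}
Its Hessian in $p$ is at least $(\eta-\kappa)I$. By the implicit function theorem, the minimizer $p(y)$ is $C^1$ in the supremum norm. Thus $\Psi$ is convex and $C^1$, with $\Psi(0)=0$ and
\[
\Psi'(y)h=\int_0^1\nabla V(p(y)+y)^Th\,ds,\qquad \int_0^1\nabla V(p(y)+y)\,ds=Kp(y).
\]

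Fix a smooth, odd, $1$-periodic $y_0$ that takes each of the values $\pm\sqrt n\,e_i$ on an interval of length $1/(4n)$. Here $e_1,\dots,e_n$ is the standard basis. The convex hull of the points $p\pm r\sqrt n\,e_i$ contains the ball of radius $r$ about $p$, so $V\ge\Phi(r)$ at one of these points. By (\ref{Ilow}), $\Psi(ry_0)\ge\Phi(r)/c$.

Give the periodic $H^1$ functions of mean zero the Hilbert norm $\|y\|^2=\int_0^1y'^TMy'$. They embed compactly into the continuous functions, so $\Psi$ has a maximizer $y$ on the ball $\|y\|\le r\|y_0\|$. Convexity gives $\Psi'(y)y\ge\Psi(y)\ge\Phi(r)/c>0$. Hence $\|y\|=r\|y_0\|$ and $\Psi'(y)=\lambda\langle y,\cdot\rangle$, with $\lambda\|y\|^2\ge\Phi(r)/c$. This says that $\lambda My''+\nabla V(p(y)+y)$ is constant, and averaging identifies the constant as $Kp(y)$.

Set $\tau=\lambda^{-1/2}$ and $q(t)=p(y)+y(t/\tau)$. Then (\ref{orb}) follows, because $\|y\|_\infty\le c\|y\|$ and the mean of $\dot q^TM\dot q$ is $\lambda\|y\|^2$.

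If $V$ is even, maximize over odd functions only. For these, $\mathcal I(-p,y)=\mathcal I(p,y)$, so $p(y)=0$. The distribution $\lambda My''+\nabla V(y)$ is odd and annihilates all odd test functions. Hence it vanishes, and the rest is unchanged.
\end{pf}

\begin{theorem}\label{neglin}
If $\Phi(r)$ is not $o(r^4)$ as $r\to\infty$, then no linear NINODE makes the loop ISS.
\end{theorem}
\begin{pf}
Write $H=\frac12x^TPx$ and $u=Cx$. Then $\dot x=Ax+Bq$, where $A=(J-R)P$ is Hurwitz and $B=-(J-R)C^T$. The DC gain $K=CP^{-1}C^T$ satisfies $0\le K\le\kappa I$. Take $q$ from Lemma~\ref{orbit} and let $Q(t)=\int_0^t(q-\bar q)$, so that $\|Q\|_\infty\le cr^2/\sqrt{\Phi(r)}$. One response of the controller to this input is
\[
x=-A^{-1}B\bar q+BQ+\xi,\qquad \dot\xi=A\xi+ABQ,\quad\xi(0)=0.
\]
It satisfies $\|u-K\bar q\|_\infty\le c\|Q\|_\infty$. With $d=K\bar q-u$, we obtain a closed-loop solution for which
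\begin{equation}\label{lower}
\|d\|_\infty\le cr^2/\sqrt{\Phi(r)},\qquad\limsup_{t\to\infty}W(t)\ge\Phi(r)/c.
\end{equation}
Along a sequence $r\to\infty$, the first bound stays bounded and the second diverges. Lemma~\ref{ult} excludes ISS.
\end{pf}

For a nonlinear controller, a small integral of $q$ is not enough, since Lie brackets of the input vector fields can produce a large drift. Time symmetry removes this drift.

\begin{lemma}\label{blind}
Consider a NINODE with no side signal, and let $\varepsilon>0$. There is $\delta_0>0$ with the following property. If $q$ is continuous, odd and $\tau$-periodic, and $\delta:=\tau+\int_0^\tau|q|\,dt\le\delta_0$, then the response from $x(0)=0$ satisfies $H(x(t))\le2\varepsilon$ for all $t\ge0$.
\end{lemma}
\begin{pf}
Write (\ref{ctrl}) as $\dot x=f(x)+h(x)q$, where $f=(J-R)\nabla H$. Let $N$ bound $|f|$, $|h|$ and their Lipschitz constants on the closed unit neighborhood of the compact set $\{H\le\varepsilon\}$. Start from any $x_0$ with $H(x_0)\le\varepsilon$, and compare $x$ with the solution of
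\[
\dot\xi=h(\xi)q,\qquad\xi(0)=x_0.
\]
If $N\delta<1$, both stay within $N\delta$ of $x_0$ on $[0,\tau]$. Gronwall's inequality gives $|x-\xi|\le N\tau e^{N\delta}$ there.

Since $q(\tau-t)=-q(t)$, the function $\xi(\tau-t)$ solves the same equation as $\xi(t)$. The two agree at $\tau/2$, so $\xi(\tau)=x_0$. Consequently,
\[
x(\tau)-x_0=\int_0^\tau f(x)\,dt+\int_0^\tau[h(x)-h(\xi)]q\,dt=\tau f(x_0)+O(\tau\delta),
\]
and, uniformly in $x_0$,
\[
H(x(\tau))=H(x_0)-\tau\,(\nabla H^TR\nabla H)(x_0)+O(\tau\delta).
\]
The function $\nabla H^TR\nabla H$ has a positive minimum on $\{\varepsilon/2\le H\le\varepsilon\}$. For small $\delta_0$, we therefore have $H(x(\tau))\le H(x_0)$ on that set, and $H(x(\tau))\le\varepsilon$ when $H(x_0)\le\varepsilon/2$. By induction, $H\le\varepsilon$ at every multiple of $\tau$. Within each period the state moves by at most $N\delta_0$, which gives the claim after reducing $\delta_0$.
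\end{pf}

\begin{theorem}\label{negall}
Suppose $V$ is even, and consider any NINODE with no side signal.
\begin{itemize}
\item[(i)] If $V(q)$ is not $O(|q|^4)$ as $|q|\to\infty$, then for all $D,E>0$ there is a solution with $x(0)=0$ and $\|d\|_\infty\le D$ along which the plant moves periodically with energy at least $E$.
\item[(ii)] If $V(q)$ is not $o(|q|^4)$, then the loop with mass matrix $\sigma^2M$ fails to be ISS for all sufficiently small $\sigma>0$.
\end{itemize}
\end{theorem}
\begin{pf}
Take the odd solutions of Lemma~\ref{orbit} with $K=0$. They are free motions of the plant, with energy at least $\Phi(r)/c$. For $r\ge1$, they satisfy $\delta\le cr^2/\sqrt{\Phi(r)}$.

In case (i), this bound tends to zero along a sequence $r\to\infty$. Apply Lemma~\ref{blind} with $\varepsilon=D^2/(4\kappa)$. By (\ref{basic}), $\|u\|_\infty\le D$ for large $r$ in the sequence. The disturbance $d=-u$ then sustains the free motion.

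In case (ii), $\delta$ stays bounded along a sequence $r\to\infty$. The motion $q(t/\sigma)$ is free for the mass matrix $\sigma^2M$ and has the same energy, while $\delta$ is multiplied by $\sigma$. For small $\sigma$, the same argument applies with $D=1$.
\end{pf}

These obstructions also affect lightly damped plants. If a term $\epsilon\dot q$ is added to the left side of (\ref{plant}) and to $d$, the same solutions persist. Hence no ISS gain holds uniformly as $\epsilon\to0$.

The next result shows that, for quartic potentials, bounded matrices $J$ and $R$ fail even with a side signal.

\begin{theorem}\label{negbdd}
Suppose $\inf_{q\ne0}V(q)/|q|^4>0$. Consider a uniform NINODE with bounded $J$ and $R$, and any side signal. Then there is a solution with $x(0)=0$ and bounded $d$ along which the plant energy is at least $t^2/c$.
\end{theorem}
\begin{pf}
Generate the disturbance by $d=Dv/\sqrt{1+|v|^2}$, so that $|d|\le D$ and $v^Td\ge D(|v|-1)$. Let $\omega=(1+\frac12v^TMv+V)^{1/2}$. Then $|q|^2\le c\omega$ and $|v|\le c\omega$. The hypotheses give $|\dot u|\le c\sqrt\D$, and hence $\dot H=-\D+q^T\dot u\le-\frac23\D+c|q|^2$. By (\ref{W}),
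\[
\tfrac d{dt}(W-3H)\ge D(|v|-1)+\D-c_1\omega.
\]
Let $F=q^TMv/\omega$. We have $|\dot\omega|\le c|u+d|$ and $q^T\nabla V\ge\omega^2-1-\frac12v^TMv$. Using also (\ref{basic}) and $|q|\le c\sqrt\omega$, we obtain
\[
\dot F\le-\omega+c(1+|v|+|u+d|)\le-\tfrac12\omega+c_2(1+|v|+\sqrt\D+D).
\]
The constants $c_1,c_2$ do not depend on $D$. Choose $\lambda=2c_1+2$ and $D=\lambda c_2$. Then $Y=W-3H-\lambda F$ satisfies $\dot Y\ge\omega-c_3$ and $Y\le c_4\omega^2$ for some constants $c_3,c_4$.

Start with $x=0$, $v=0$ and $Y(0)=V(q(0))>4c_3^2c_4$. Then $\dot Y\ge\frac12\sqrt{Y/c_4}$ for all $t$. Thus $Y$, and with it $\omega^2$, grows at least quadratically.
\end{pf}

\section{Dissipation at High Energy}\label{sec:diss}
In this section, we fix a uniform NINODE and a bound $D\ge1$ on $\|d\|_\infty$. A statement holds ``for large $E$'' if it holds above a threshold that may depend on $D$ and on the closed loop.

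\begin{definition}
A solution \emph{stalls at level $E$} if $W(0)=E$ and $W(t)\ge E-1$ on $[0,L]$, where $L=(\log E)^2$.
\end{definition}

\begin{lemma}\label{stall}
If, for each $D\ge1$, no solution stalls at a large level $E$, then the loop is ISS.
\end{lemma}
\begin{pf}
By the hypothesis and (\ref{growth}), there is $E_0$ such that a solution starting at any level $E\ge E_0$ reaches $E-1$ without exceeding $2E$. Repeating this, every solution enters $\{W<E_0\}$. After each return to $E_0$, it drops to $E_0-1$ without exceeding $2E_0$. Hence $\limsup W\le2E_0$, and Lemma~\ref{ult} applies.
\end{pf}

By (\ref{W}) and (\ref{growth}), a solution that stalls at a large level satisfies
\begin{equation}\label{apriori}
E/2\le W\le2E\ \text{ and }\ |v|\le\nu\sqrt E\ \text{ on }[0,L],\qquad\int_0^L\D\,dt\le1+\nu DL\sqrt E.
\end{equation}
Define the radius $r=r(E)$ by
\begin{equation}\label{radius}
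\Phi(\ell r)=\alpha E,\qquad\ell=8|M||M^{-1}|,\qquad\alpha=(1-\kappa/\eta)/24.
\end{equation}
It tends to infinity with $E$. The following lemma says that a curve moving at less than half the speed of the plant cannot stay within distance $r$ of it.

\begin{lemma}\label{key}
There is $T>0$, depending only on $M,\eta,\gamma,\overline\mu,\varrho$, such that the following holds for every solution that stalls at a large level $E$. Let $I\subset[0,L]$ be an interval of length $T$, and let $y:I\to\R^n$ be absolutely continuous with
\begin{equation}\label{slow}
\int_I|v|\,(2|\dot y|-|v|)\,dt\le\nu^2E.
\end{equation}
Then the set $S=\{t\in I:|q-y|\ge r\}$ has measure at least $1$. Condition (\ref{slow}) holds in particular if $\int_I|\dot y|\,dt\le\frac\nu2\sqrt E$.
\end{lemma}
\begin{pf}
We use a virial identity about a moving point. Choose a radial $C^1$ map $\phi:\R^n\to\R^n$ with $\phi(w)=w$ for $|w|\le r$, $|\phi|\le2r$ and $|\nabla\phi|\le1$. Let $q_*$ attain the minimum that defines $\Phi(\ell r)$. With $\lambda=4|M|$, set
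\[
p=q_*+\lambda M^{-1}\phi(q-y),\qquad X=q-p,\qquad F=X^TMv.
\]
Since $|p-q_*|\le\ell r$, we have $V(p)\le\alpha E$. Hence $|X|\le c\sqrt E$ and $|F|\le cE$. Here and below, $c$ depends only on the parameters listed in the lemma. Differentiation gives
\[
\dot F=v^TMv-\lambda v^T\nabla\phi\,(v-\dot y)-X^T\nabla V(q)+X^T(u+d).
\]
Outside $S$, the matrix $\nabla\phi$ is the identity. Also, $\frac\lambda2|v|^2\ge2v^TMv$. The first two terms are therefore bounded by
\[
-v^TMv+\tfrac\lambda2|v|(2|\dot y|-|v|)+2\lambda\nu^2E\,1_S.
\]
Strong convexity gives
\[
-X^T\nabla V(q)\le V(p)-V(q)-\tfrac\eta2|X|^2.
\]
By (\ref{basic}), $|g|^2\le\D/\varrho$, $\kappa<\eta$ and Young's inequality,
\[
X^T(u+d)\le\kappa|X||q|+|X|(c\sqrt\D+D)\le\tfrac\eta2|X|^2+\tfrac\kappa\eta V(q)+c(\D+D^2).
\]
Finally, (\ref{basic}) and (\ref{W}) give $E/2\le W\le v^TMv+6V(q)+c\D$. Hence
\[
v^TMv+(1-\kappa/\eta)V(q)\ge2\alpha E-c\D.
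\]
Combining these estimates, we obtain
\[
\dot F\le-\alpha E+\tfrac\lambda2|v|(2|\dot y|-|v|)+c\,(E\,1_S+\D+D^2).
\]
For any fixed $T$ and large $E$, (\ref{apriori}) gives $\int_I(\D+D^2)\le E$. Integrating over $I$ then yields $\alpha T\le c_0(1+|S|)$, with $c_0$ independent of $T$. Take $T=2c_0/\alpha$. The last assertion follows from $|v|\le\nu\sqrt E$.
\end{pf}

For large $E$, the interval $[L/2,L]$ contains at least $L/(4T)$ nonoverlapping intervals of length $T$. By (\ref{apriori}), one of them, denoted $I_*$, satisfies
\begin{equation}\label{window}
\int_{I_*}\D\,dt\le5T\nu D\sqrt E.
\end{equation}
To prove ISS, it is thus enough to contradict (\ref{window}) for large $E$.

\section{Controllers with ISS Guarantees}\label{sec:pos}
\subsection{Linear controllers}
\begin{theorem}\label{poslin}
If $\Phi(r)=o(r^4)$, then every linear NINODE makes the loop ISS.
\end{theorem}
\begin{pf}
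In the notation of the proof of Theorem~\ref{neglin}, let $y=(CC^T)^{-1}CPx$. Then $y-q=(CC^T)^{-1}Cg$, so $|q-y|+|\dot y|\le c\sqrt\D$. On a stalling solution, (\ref{window}) gives $\int_{I_*}|\dot y|\le c\sqrt D\,E^{1/4}$. Lemma~\ref{key} therefore applies for large $E$, and
\begin{equation}\label{upper}
r^2\le\int_{I_*}|q-y|^2dt\le cD\sqrt E=cD\sqrt{\Phi(\ell r)/\alpha}.
\end{equation}
This is impossible for large $r$.
\end{pf}

The two bounds also determine the gain. Suppose $\Phi(r)$ is of exact order $r^p$, with $2<p<4$. The largeness conditions used to derive (\ref{upper}) hold once $E\ge c_\epsilon D^{2+\epsilon}$, for any $\epsilon>0$. Hence (\ref{lower}) and (\ref{upper}) show that, for every linear NINODE, the worst value of $\limsup W$ under $\|d\|_\infty\le D$ is of exact order $D^{2p/(4-p)}$ as $D\to\infty$.

\subsection{Quartic growth}
Both controllers below have a state $\xi$ containing two blocks $a,b\in\R^n$, and
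\begin{equation}\label{HC}
H=\tfrac k2|\xi|^2,\qquad u=k(a+b),\qquad k>0.
\end{equation}
The output matrix extends to $\sqrt2k$ times an orthogonal matrix. Thus $\kappa=2k$, and the condition in Definition~\ref{def} is $2k<\eta$.

Such a controller can also be put in parallel with a given uniform NINODE, by adding their outputs. Let the given one have state $x_0$, maps $\G_0,\overline C_0$ and constants $\gamma,\underline\mu,\overline\mu$. Put $\hat\xi=\sqrt k\,\xi/\gamma$ and $\G=(\G_0(x_0),\gamma\hat\xi)$. The total output is the first block of a map that differs from $(\overline C_0(x_0),\overline\mu\hat\xi)$ by a linear map of norm $\gamma\sqrt{2k}$. The parallel connection is therefore a NINODE whenever
\begin{equation}\label{small}
\gamma\sqrt{2k}<\min\{\underline\mu,\ \sqrt\eta\,\gamma-\overline\mu\}.
\end{equation}
Its matrices $J,R$ are block diagonal, and its dissipation $\D$ is the sum of those of the two parts.

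Consider first the controller with $\xi=(a,b)$ and
\begin{equation}\label{A}
\dot a=q-a,\qquad\dot b_i=\rho_i\,(q_i-b_i),\qquad\rho_i=\beta\big(1+(b_i-a_i)^2\big)^{3/4},\quad i=1,\dots,n,
\end{equation}
where $\beta>2$. It is a uniform NINODE with no side signal, with $J=0$ and $R=k^{-1}\mathrm{diag}(I_n,\rho_1,\dots,\rho_n)$.

The gain $\rho_i$ grows superlinearly, so a bounded time integral of the tracking error can move $b_i$ over any distance. It grows subquadratically, so $b$ cannot follow $q$ without substantial dissipation.

\begin{theorem}\label{posA}
Suppose $\Phi(r)=O(r^4)$. Use (\ref{HC}), (\ref{A}) either alone with $2k<\eta$, or in parallel with a uniform NINODE under (\ref{small}). Then the loop is ISS for all sufficiently large $\beta$.
\end{theorem}
\begin{pf}
The constants $\nu,T,\alpha,\ell$ do not depend on $\beta$, since the lower bound on $R$ does not. Consider a stalling solution, and let $w=q-b$ and $e=b-a$. We have
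\[
\D\ge k\Big(|w+e|^2+\sum_i\rho_iw_i^2\Big).
\]
Hence $|e|^2\le2\D/k$ and
\[
|\dot b|^2\le(\max_i\rho_i)\,\D/k\le\beta(1+2\D/k)^{7/4}.
\]
By Jensen's inequality and (\ref{window}), $\int_{I_*}|\dot b|=O(E^{7/16})$, which is at most $\frac\nu2\sqrt E$ for large $E$. Lemma~\ref{key} with $y=b$, together with (\ref{radius}) and the growth hypothesis, gives
\begin{equation}\label{Alow}
\int_{I_*}|w|^2dt\ge r^2\ge c_1\sqrt E.
\end{equation}

Now let $\Theta(s)=\int_0^s(1+\sigma^2)^{-3/4}d\sigma$, which satisfies $|\Theta|\le3$. By (\ref{A}),
\[
w_i\frac d{dt}\Theta(e_i)=\beta w_i^2-\frac{w_i(w_i+e_i)}{(1+e_i^2)^{3/4}}
\ge(\beta-1)w_i^2-|w_i|\ge(\beta-2)w_i^2-\tfrac14.
\]
Sum over $i$ and integrate by parts. Since $\dot w=v-\dot b$, (\ref{apriori}) gives, for large $E$,
\begin{equation}\label{Aup}
(\beta-2)\int_{I_*}|w|^2dt\le\frac{nT}4+3\sqrt n\Big(2\max_{I_*}|w|+\int_{I_*}(|v|+|\dot b|)\,dt\Big)\le c_2\sqrt E.
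\end{equation}
The constants $c_1,c_2$ depend on neither $\beta$ nor $D$; only the threshold on $E$ does. If $\beta>2+c_2/c_1$, then (\ref{Alow}) and (\ref{Aup}) are incompatible. Lemma~\ref{stall} gives ISS.
\end{pf}

By Theorem~\ref{negall}(ii), the dependence of $\beta$ on the masses cannot be removed in general.

\subsection{One controller for all growth rates}
With $z=q$, the controller need not be affine in the position. We use this to estimate the speed of the plant by a dynamic gain $\rho$, and to limit the rate of $b$ to a fraction of that estimate. Dynamic gains are familiar from output feedback design \cite{praly03}. The additional state is powered through $J$, in the manner of an energy tank \cite{fs17}.

Let $\xi=(a,b,s)\in\R^{2n+1}$, $w=q-a$, $\tilde w=q-b$ and $\rho=(s+\sqrt{1+s^2})^2$. Consider
\begin{equation}\label{B}
\dot a=(1+\rho+|w|^2)\,w,\qquad
\dot b=\Big(1+\frac\rho{4(1+|\tilde w|)}\Big)\tilde w,\qquad
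\dot s=\tfrac12\big(\sqrt{1+s^2}\,|w|^2-s\big).
\end{equation}
With (\ref{HC}), we have $g=k(-w,-\tilde w,s)$. Then (\ref{B}) has the form (\ref{ctrl}) with
\[
J=\frac{\sqrt{1+s^2}}{2k}\begin{bmatrix}0&0&w\\0&0&0\\-w^T&0&0\end{bmatrix},\qquad
R=\frac1k\,\mathrm{diag}\big(R_aI_n,\ R_bI_n,\ \tfrac12\big),
\]
where
\[
R_a=1+\rho+|w|^2-\tfrac12s\sqrt{1+s^2}\ \ge1+|w|^2,\qquad R_b=1+\frac\rho{4(1+|\tilde w|)}.
\]
It is therefore a uniform NINODE with side signal $z=q$.

\begin{theorem}\label{posB}
Use (\ref{HC}), (\ref{B}) either alone with $2k<\eta$, or in parallel with a uniform NINODE under (\ref{small}). Then the loop is ISS for every pair $(M,V)$ satisfying Assumption~\ref{ass}.
\end{theorem}
\begin{pf}
Consider a solution that stalls at a large level $E$. We have
\begin{equation}\label{BD}
\D\ge k\big(|w|^4+R_b|\tilde w|^2\big).
\end{equation}
Since $s/\sqrt{1+s^2}=(\rho-1)/(\rho+1)$, the last equation in (\ref{B}) gives
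\begin{equation}\label{rho}
\dot\rho=\rho|w|^2-\rho+\vartheta,\qquad0\le\vartheta:=\frac{2\rho}{1+\rho}\le\min\{2,2\rho\}.
\end{equation}
Both $\rho$ and $1/\rho$ are at most $4(1+s^2)$, which is $O(E)$ on $[0,L]$.

First, we show that
\begin{equation}\label{rholow}
\rho\ge\delta\sqrt E\ \text{ on }[L/2,L],\qquad\delta:=\frac\nu{4(1+2Te^T)}.
\end{equation}
Let $I=[t,t+T]\subset[0,L]$, and suppose $\rho(t+T)\le\delta\sqrt E$. Since $\dot\rho\ge-\rho$, we have $\rho\le e^T\delta\sqrt E$ on $I$. By (\ref{rho}),
\[
\int_I\rho|w|\le\int_I\rho(1+|w|^2)\le\rho(t+T)+2\int_I\rho\le\tfrac\nu4\sqrt E.
\]
By (\ref{BD}), (\ref{apriori}) and H\"older's inequality, $\int_I(1+|w|^2)|w|=O((L\sqrt E)^{3/4})=o(\sqrt E)$. Hence $\int_I|\dot a|\le\frac\nu2\sqrt E$, and Lemma~\ref{key} with $y=a$ gives $\int_I|w|^2\ge r^2\ge T+1$. Then (\ref{rho}) yields $\rho(t+T)\ge e\rho(t)$. In all cases, therefore,
\[
\rho(t+T)\ge\min\{\delta\sqrt E,\ e\rho(t)\}.
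\]
Iterate this $\lfloor L/(2T)\rfloor$ times. Since $e^{L/(2T)}$ grows faster than any power of $E$, (\ref{rholow}) follows.

Second, we show that $y=b$ satisfies (\ref{slow}) on $I_*$. Let $Z=\rho|w|^2+\frac12\rho^2$. From (\ref{B}) and (\ref{rho}),
\begin{align*}
\dot Z&=2\rho w^Tv-\rho^2|w|^2-\rho|w|^4-3\rho|w|^2-\rho^2+\vartheta(|w|^2+\rho)\\
&\le|v|^2-\rho|w|^2-\rho^2+2\rho\ \le\ |v|^2+2-Z.
\end{align*}
As $Z(0)=O(E^2)$, this gives $Z\le2\nu^2E$ on $[L/2,L]$. Integrating the same inequality over $I_*$, we obtain
\[
\int_{I_*}\rho^2\le2\int_{I_*}Z\le2\int_{I_*}|v|^2+5\nu^2E.
\]
Moreover, $|\dot b|\le|\tilde w|+\rho/4$, and $\int_{I_*}|\tilde w|=O(E^{1/4})$ by (\ref{BD}) and (\ref{window}). Thus, for large $E$,
\[
\int_{I_*}|v|(2|\dot b|-|v|)\le\int_{I_*}\Big(2|v||\tilde w|+\frac{\rho^2}8-\frac{|v|^2}2\Big)
\le O(E^{3/4})+\tfrac58\nu^2E\le\nu^2E.
\]

Lemma~\ref{key} now shows that $|\tilde w|\ge r\ge1$ on a subset of $I_*$ of measure at least $1$. On that set, (\ref{BD}) and (\ref{rholow}) give $\D\ge k\delta r\sqrt E/8$. Since $r\to\infty$, this contradicts (\ref{window}). Lemma~\ref{stall} gives ISS.
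\end{pf}

We can now state the characterization in full.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{itemize}
\item[(a)] If $\Phi(r)=o(r^4)$, every linear NINODE makes the loop ISS. Otherwise, none does.
\item[(b)] If $\Phi(r)=O(r^4)$, a NINODE of order $2n$ with no side signal makes the loop ISS. If $V$ is even and this growth condition fails, no NINODE without a side signal does, whatever its order.
\item[(c)] One NINODE of order $2n+1$ with $z=q$, depending only on $n$ and $\eta$, makes the loop ISS for all $M$ and $V$.
\end{itemize}
\end{theorem}
\begin{pf}
Part (a) combines Theorems~\ref{neglin} and~\ref{poslin}. Part (b) combines Theorems~\ref{negall}(i) and~\ref{posA}. Part (c) is Theorem~\ref{posB} with $k=\eta/4$.
\end{pf}

\section{Illustrative Example}\label{sec:ex}
Consider the three-mass chain of \cite{swm25}. It has $M=\mathrm{diag}(0.02,0.01,0.03)$ and
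\[
V(q)=\sum_{i=1}^3\Big(\tfrac12k_{il}\Delta_i^2+\tfrac14k_{in}\Delta_i^4\Big),\qquad\Delta=(q_1,\ q_2-q_1,\ q_3-q_2),
\]
with $(k_{il})=(15,10,20)$ and $(k_{in})=(5,2,3)$. The inverse of the linear stiffness matrix has trace $\frac3{15}+\frac2{10}+\frac1{20}<\frac12$, so Assumption~\ref{ass} holds with $\eta=2$. Since $|q|^2\le6|\Delta|^2$ and $|\Delta|\le2|q|$,
\[
\tfrac1{216}|q|^4\le V(q)\le40|q|^2+20|q|^4.
\]
The potential is even and exactly quartic.

Every NINODE with $\kappa<2$ stabilizes this chain globally. Nevertheless, by Theorem~\ref{negbdd}, a bounded force can drive the energy to infinity under every linear one, and under every uniform one with bounded $J$ and $R$. In contrast, (\ref{HC}), (\ref{A}) with $k=1/2$ and large $\beta$ is a six-state controller that makes the loop ISS. On this plant, nonlinearity therefore provides a guarantee that no tuning of the linear controller can provide. To obtain it with a uniform NINODE, the networks representing $J$ and $R$ must not both have bounded outputs.

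Now add a term $\epsilon\Delta_1^5$ to the force of the first spring, for any $\epsilon>0$. The constant $\eta$ and the stability certificate are unchanged. By Theorem~\ref{negall}(i), however, every NINODE without a side signal now allows arbitrarily small forces to sustain arbitrarily large oscillations. The seven-state controller (\ref{HC}), (\ref{B}) with $k=1/2$ is ISS for every $\epsilon\ge0$ and all masses. It needs no additional sensor.

\section{Conclusion}
We have characterized the strongly convex, even potentials for which NINODE control can achieve ISS. Linear controllers succeed exactly under subquartic growth, and nonlinear controllers without a side signal can succeed exactly under at most quartic growth. Supplying the position to the matrices $J$ and $R$ removes the restriction and allows one controller to serve the whole class. The analysis assumes a constant mass matrix and strong convexity, which is more restrictive than the setting of \cite{swm25}. We have not determined the sharp condition in Theorem~\ref{main}(b) for potentials that are not even.

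\end{document}
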